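\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,xspace,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\minC}{\textsc{MinCost}\xspace}
\newcommand{\maxC}{\textsc{MaxCred}\xspace}
\newcommand{\clear}{\textsc{Clear}\xspace}

\begin{document}

\title{Optimizing Information Credibility in Linear Time for Any Fixed Number of Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social swarm, a director asks some of $N$ reporters to corroborate an event, each in one of $R$ formats. The cost of a report depends on its format, and its credibility on both the format and the reporter. Liu, Terlecky, Bar-Noy, Govindan and Neely maximized credibility under a budget in time $O(N^2)$ for two formats, and asked for an extension to three or more. We solve this problem and its cost-minimizing counterpart exactly, for arbitrary real costs and credibilities, in deterministic time $O(NR^2)+2^{O(R^2)}$. This is linear in $N$ for every fixed $R$. Although the input has only about $NR$ numbers, the term $NR^2$ is necessary: we prove a lower bound of $\Omega(NR\min\{R,\log N\})$ for algebraic computation trees when $N\ge R^2$. For large swarms the complexity is therefore $\Theta(NR^2)$. When credibility decays as a power of distance, the running time improves to $O(NR)+2^{O(R^2)}$.
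\end{abstract}

\section{Introduction}
\label{sec:intro}

A group of people with smartphones can document an event in text, audio or video. A director who wants to confirm the event must decide who should report, and in which format, without overloading the network. Liu et al.~\cite{Liu} called this the \emph{corroboration pull} problem and formulated it in two ways. In \maxC the director maximizes total credibility within a budget. In \minC she reaches a target credibility as cheaply as possible. Both are multiple-choice knapsack problems with only $R$ distinct weights, which may be arbitrarily large.

For two formats, and credibility that decays with distance, Liu et al.\ proved that a greedy algorithm solves \maxC in time $O(N^2)$. They left its extension to more formats open. For fixed $R$ they also gave a flow-based algorithm with running time $O(N^{R+1}\log^2N)$.

General tools do better than this. Only the numbers of reports in the $R$ formats need to be declared integral. Mixed-integer programming therefore takes time $2^{O(R)}\mathrm{poly}(L)$ on inputs of $L$ bits~\cite{Luo}. For fixed $R$ one can also combine convex integer minimization~\cite{OWW,BO} with fast transportation algorithms~\cite{TN,Brenner} and come within logarithmic factors of linear time. That approach solves a transportation problem on the whole swarm at each of at least logarithmically many steps. The dependence on $R$ of the integer search also multiplies $N$.

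In this paper we determine the complexity of both problems for large swarms, up to a constant factor that is independent of $R$. We make three contributions.
{\bf 1)} We show that algebraic computation trees need depth $\Omega(NR\min\{R,\log N\})$ when $N\ge R^2$ (Theorem~\ref{thm:lower}). In this model, time $O(NR)+f(R)$ is thus impossible for every function $f$.
{\bf 2)} As our main result, we give a deterministic exact algorithm with running time $O(NR^2)+2^{O(R^2)}$ (Theorem~\ref{thm:main}). It assumes nothing about the credibilities. It matches the lower bound whenever $R$ is at most a small constant times $\sqrt{\log N}$.
{\bf 3)} We reduce the time to $O(NR)+2^{O(R^2)}$ for the power-law model of~\cite{Liu}, and for ordinary knapsack with $R$ distinct weights (Corollary~\ref{cor:structure}).

\section{Terminology, Model, and Tools}
\label{sec:model}

A report by reporter $i$ in format $j\in\{1,\dots,R\}$ has cost $e_j$ and credibility $c_{i,j}$. We treat idleness as format $0$, with $e_0=c_{i,0}=0$. An \emph{assignment} $\sigma$ gives each reporter a format in $\{0,\dots,R\}$, and its credibility is $\sum_i c_{i,\sigma(i)}$. Its \emph{report vector} $\alpha=(\alpha_1,\dots,\alpha_R)$ counts the reporters in each non-idle format, so its cost is $e\cdot\alpha$. The report vectors are the nonnegative integer vectors with sum at most $N$.

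Let $F(\alpha)$ be the largest credibility of an assignment with report vector $\alpha$. An assignment that attains it is \emph{best for $\alpha$}.

A \emph{price vector} is any $p\in\mathbb R^R$, extended by $p_0=0$. It \emph{supports} $\sigma$ if, for every $i$, the format $j=\sigma(i)$ maximizes $c_{i,j}-p_j$. The following facts are standard.

\begin{lemma}\label{lem:price}
Let $\sigma$ have report vector $z$, and consider the inequality
\begin{equation}\label{eq:super}
F(\alpha)\le F(z)+p\cdot(\alpha-z).
\end{equation}
(a) If $p$ supports $\sigma$, then $\sigma$ is best for $z$, and (\ref{eq:super}) holds for all report vectors $\alpha$.

(b) If $\sigma$ is best for $z$, and (\ref{eq:super}) holds for all report vectors with $\|\alpha-z\|_\infty\le1$, then $p$ supports $\sigma$.
\end{lemma}
\begin{IEEEproof}
For (a), take any assignment $\pi$ and sum $c_{i,\pi(i)}-p_{\pi(i)}\le c_{i,\sigma(i)}-p_{\sigma(i)}$ over $i$. For (b), move one reporter $i$ from $j=\sigma(i)$ to $k$. The new report vector $\alpha$ is within distance $1$ of $z$, so
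$F(z)+c_{i,k}-c_{i,j}\le F(\alpha)\le F(z)+p_k-p_j$.
\end{IEEEproof}

Our algorithms add, subtract and compare reals, and multiply or divide them by integer words, at unit cost. They never use a floor operation on reals. Words have $O(R^2+\log N)$ bits, and work on longer integers is charged by the bit. For given $N$ and $R$, such an algorithm unrolls into an algebraic computation tree whose depth is at most proportional to its running time.

We use five published results.

\emph{Selection~\cite{BFPRT}.} The median of $n$ numbers can be found in time $O(n)$.

\emph{Transportation~\cite{EK}.} Consider a transportation problem with $g$ sources, $R+1$ sinks, real profits, and integer supplies and demands of total $n$. Capacity scaling finds an integral optimal flow and optimal dual prices in time $(gR\log(n+2))^{O(1)}$. It only adds, subtracts and compares profits.

\emph{Integer programming~\cite{Kannan}.} Given rational linear inequalities in $R$ variables with $L$ bits in total, one can find an integer solution, or decide that there is none, in time $R^{O(R)}L^{O(1)}$.

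\emph{Simultaneous approximation~\cite{LLL}.} Given $r\in\mathbb Q^R$ and a rational $0<\varepsilon<1$, one can find in polynomial time $u\in\mathbb Z^R$ and an integer $1\le q\le2^{R^2}\varepsilon^{-R}$ with $\|qr-u\|_\infty\le\varepsilon$.

\emph{Ben-Or's theorem~\cite{BenOr}.} An algebraic computation tree may use real constants, $+,-,\times,/,\sqrt{\ }$ and sign tests. If it decides membership in a subset of $\mathbb R^n$ with $J$ connected components, then its depth is at least $c_1\log J-c_2n$, for absolute constants $c_1,c_2>0$.

\section{The One-Shot Problem}
\label{sec:oneshot}

We first state the two problems for a single event and prove the lower bound. We then develop the matching algorithm and speed it up for structured credibilities. Table~\ref{tab:notation} collects the notation used by the algorithm.

\begin{table}[t]
\centering
\scriptsize
\caption{Notation}
\label{tab:notation}
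\begin{tabular}{|c||c|}
\hline
$N$, $R$ & numbers of reporters and of non-idle formats\\ \hline
$F(\alpha)$ & largest credibility with report vector $\alpha$\\ \hline
$\Delta_i(j,k)$ & the difference $c_{i,j}-c_{i,k}$\\ \hline
$s$, $b$ & side of a box and of its sub-boxes\\ \hline
$\rho$ & $(R+1)^4$, the bound on core size per unit of side\\ \hline
$m$ & $2^{\kappa R}$, the factor by which boxes shrink\\ \hline
$Q$ & $\kappa\,24^R$, the bound on sub-boxes visited per box\\ \hline
\end{tabular}
\end{table}

\subsection{Formulation and Complexity}

\subsubsection{Problem Formulations}

For a budget $B$ and a target $C$, the two problems ask for a report vector $\alpha$ that solves
\begin{align*}
\text{\maxC:}&\quad \max\{F(\alpha): e\cdot\alpha\le B\},\\
\text{\minC:}&\quad \min\{e\cdot\alpha: F(\alpha)\ge C\},
\end{align*}
together with a best assignment for it. The \emph{decision problem} asks whether some assignment has cost at most $B$ and credibility at least $C$. An optimal value or assignment for either problem answers it in $O(N)$ further steps.

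\subsubsection{A Lower Bound}

For bounded $R$, reading the input already takes $\Omega(N)$ steps. For large $R$ we have the following.

\begin{theorem}\label{thm:lower}
There is an absolute constant $R_0$ such that, for $R\ge R_0$ and $N\ge R^2$, every algebraic computation tree for the decision problem has depth $\Omega(NR\min\{R,\log N\})$. This holds even if $e$, $B$ and $C$ are fixed and all data are positive.
\end{theorem}

The idea is that $O(r)$ auxiliary formats can force a solver to check about $2^r$ partial sums of every sorted column of a matrix.

\begin{IEEEproof}
Put $d=\lfloor R/10\rfloor$ and $r=\min\{d,\lfloor\log_2(N/R)\rfloor\}$, and let
\[
M=2^{r-2},\qquad h=\lfloor N/(4M)\rfloor,\qquad n=2hM.
\]
Then $N/4\le n\le N/2$ and $2MR\le N/2$. Since $N/R\ge\sqrt N$, we have $r=\Theta(\min\{R,\log N\})$. By increasing $R_0$ we can make $r$ as large as we need.

The \emph{reference list} consists of $2h$ copies of each of $1,\dots,M$. For $0\le t\le2M$, its $ht$ largest entries sum to
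\[
S^\circ(t)=hMt-\tfrac h4\bigl(t^2-2t+(t\bmod2)\bigr).
\]
For a matrix $x\in[0,M+1]^{n\times d}$, let $S_j(t)$ be the sum of the $ht$ largest entries of column $j$. Define the continuous function
\[
\Phi(x)=\max_{1\le j\le d}\ \max_{0\le t\le2M}\bigl(S_j(t)-S^\circ(t)\bigr)\ge0 .
\]

\emph{Step 1: an instance that computes $\Phi$.}
Take nonnegative integer variables $a_j,t_j,s_j$ for $1\le j\le d$, and $y_l,u_l$ for $0\le l<r$. Write $t$ for $\sum_jt_j$ and impose
\begin{gather*}
a_j=ht_j,\qquad t_j\le2Ms_j,\qquad \textstyle\sum_js_j=1,\\
y_l\le1,\quad t=\textstyle\sum_l2^ly_l,\quad u_l\le2My_l,\quad u_l\le t .
\end{gather*}
Turn each inequality into an equation with a slack variable, and add one filler variable. This gives $4d+5r+1\le R$ variables. Pad to exactly $R$ with variables that are set to zero by further equations. As the last equation, require all variables to sum to $N$. We identify the variables with the coordinates of $\alpha$, with $a_j=\alpha_j$.

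A solution selects one column $j$ and a value $0\le t\le2M$. It has $a_j=ht$, and $a_k=0$ for $k\ne j$. Every choice of $j$, $t$ and $0\le u_l\le y_lt$ occurs, because the variables other than the filler sum to at most $n+2MR\le N$. For given $j$ and $t$, the maximum of $\sum_l2^lu_l$ is therefore $t^2$. Hence the linear form
\[
\psi\cdot\alpha=\tfrac h4\Bigl(\sum_l2^lu_l-2t+y_0\Bigr)-hMt
\]
has maximum $-S^\circ(t)$.

Write the equations as $A_k\cdot\alpha=\beta_k$ for $0\le k\le K$, where $A_K$ is the all-ones vector. For a large integer $W$ put $e=\sum_kW^kA_k$ and $B=\sum_kW^k\beta_k$. The costs are then positive integers. As there are finitely many report vectors, we may also assume that $e\cdot\alpha=B$ holds exactly for those that solve the system.

Extend $x$ by zeros to an $N\times R$ matrix, and set
\[
c_{i,j}=\Lambda e_j+\psi_j+x_{i,j}.
\]
Choose the constant $\Lambda$ so large that, for every $x$, all credibilities are positive and every assignment of cost at most $B-1$ has credibility below $\Lambda B$. Among assignments of cost $B$ that select $j$ and $t$, the largest credibility is $\Lambda B+S_j(t)-S^\circ(t)$. So the optimum of \maxC is $\Lambda B+\Phi(x)$.

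\emph{Step 2: a local inequality.}
Call a matrix $x^*$ \emph{special} if each column is a permutation of the reference list. All special matrices have the same sum of squares $\nu$. We claim that
\begin{equation}\label{eq:isolate}
\|x-x^*\|_\infty=\tfrac14\ \text{ and }\ \Phi(x)=0\quad\Longrightarrow\quad\|x\|_2^2<\nu ,
\end{equation}
where the norms are entrywise.

Fix a column, and let $\xi$ be that column of $x-x^*$. For $1\le k\le M$, block $k$ consists of the $2h$ positions where $x^*$ equals $M+1-k$. The perturbation preserves the order of the blocks. Let $-E_k$ be the sum of $\xi$ over the first $k$ blocks, with $E_0=0$. Let $T^+$ and $T^-$ be the sums of the $h$ largest and the $h$ smallest entries of $\xi$ in block $k$.

The condition $\Phi(x)=0$ gives $E_k\ge0$ at $t=2k$, and $T^+\le E_{k-1}$ at $t=2k-1$. Since $T^++T^-=E_{k-1}-E_k$, we also have $T^-\ge-E_k$. A median $\mu$ of $\xi$ in the block satisfies $T^-\le h\mu\le T^+$. Thus the sum of $|\xi_i|$ over the block is at most
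\[
(T^+-T^-)+2h|\mu|\le3(E_{k-1}+E_k).
\]
It follows that $\|\xi\|_1\le6\sum_kE_k$. The inner product of $\xi$ with the column of $x^*$ is
\[
\sum_{k=1}^M(M+1-k)(E_{k-1}-E_k)=-\sum_{k=1}^ME_k .
\]
The sum of squares of the column therefore changes by
\[
-2\sum_kE_k+\|\xi\|_2^2\le-\tfrac13\|\xi\|_1+\tfrac14\|\xi\|_1 .
\]
Summing over the columns proves (\ref{eq:isolate}).

\emph{Step 3: counting components.}
Consider the union of the $\ell_\infty$-spheres of radius $1/4$ around the special matrices. By (\ref{eq:isolate}) and compactness, $\max\{\Phi(x),\nu-\|x\|_2^2\}$ has a positive minimum $\varepsilon$ on this union. The set
\[
Y=\{x\in[0,M+1]^{n\times d}:\Phi(x)<\varepsilon,\ \|x\|_2^2\ge\nu\}
\]
contains all special matrices and avoids all the spheres. Distinct special matrices are at distance at least $1$, so they lie in distinct components of $Y$. There are at least $(M!)^{2hd}\ge(M/3)^{nd}$ of them.

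Membership in $Y$ can be decided with $O(NR)$ operations and one call to the decision problem with $C=\Lambda B+\varepsilon$. Since $nd=\Theta(NR)$, Ben-Or's theorem shows that this call needs depth $\Omega(NRr)-O(NR)$. For large $R_0$ this is $\Omega(NRr)$.
\end{IEEEproof}

\subsection{An Optimal Solution}
\label{sec:opt}

The algorithm searches boxes of report vectors recursively. Inside a box of side $s$, all but $\rho s$ reporters can be given fixed formats, where $\rho=(R+1)^4$. A box has about $m^R$ sub-boxes of side $s/m$, so visiting all of them would be too slow. We show that it suffices to visit $2^{O(R)}\log m$. For a suitable $m=2^{O(R)}$ this is much less than $m$, and the work decreases geometrically from level to level.

\subsubsection{Grouping the Reporters}

Write $\Delta_i(j,k)=c_{i,j}-c_{i,k}$ for distinct $j,k\in\{0,\dots,R\}$. A group $G$ of reporters \emph{straddles} $(j,k,\theta)$ if
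\[
\min_{i\in G}\Delta_i(j,k)<\theta<\max_{i\in G}\Delta_i(j,k).
\]
This is the same as straddling $(k,j,-\theta)$. A partition into groups is \emph{$b$-thin} if, for every $(j,k,\theta)$, the straddling groups contain at most $b$ reporters in total. With each group we store an array of its members, the prefix sums of their credibilities in each format, and the minimum and maximum of each difference.

\begin{lemma}\label{lem:thin}
Given $n$ reporters and an integer $b\ge1$, let $\lambda=2R(1+n/b)$. A $b$-thin partition with $\lambda^{O(R)}$ groups can be built in time $O(nR^2)+\lambda^{O(R)}$.
\end{lemma}
\begin{IEEEproof}
For each pair $j<k$ we keep a set of thresholds, initially empty. It divides the real line into \emph{buckets}: the thresholds themselves and the open intervals that remain. Insert the reporters one at a time, placing $i$ in the bucket of $\Delta_i(j,k)$ for every pair. When an open bucket reaches $b+1$ members, make their median value a new threshold.

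A split takes time $O(b)$ and leaves at most $(b+1)/2$ members in each new open bucket. A bucket thus receives at least $(b+1)/2$ insertions before it splits, so each pair has at most $2n/b$ splits. All splits together take time $O(nR^2)$, and they create $H\le R(R+1)n/b$ thresholds.

It remains to find all the buckets of a reporter in time $O(R^2)$. Separate binary searches would be too slow, so we use the weighted search of Fredman~\cite{Fredman}. For $x\in\mathbb R^R$, with $x_0=0$, the \emph{type} of $x$ is the list of the buckets that contain the differences $x_j-x_k$. Types correspond to the faces of an arrangement of at most $H$ hyperplanes in $\mathbb R^R$. There are therefore at most $(2H+1)^R=\lambda^{O(R)}$ of them.

Store the types in a trie with one level for each pair. A list of buckets is a prefix of a type exactly when a system of strict and non-strict difference constraints is feasible. This is a shortest-path computation, so the trie can be built level by level in time $\lambda^{O(R)}$. We rebuild it after every split.

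Give each trie node a weight equal to its number of leaves. To descend from a node of weight $W$, compare the relevant difference with the endpoints of the bucket of the weighted median child. Either this child is the right one, or the weight of the remaining candidates is at least halved and we repeat. With these medians precomputed, a child of weight $W'$ is found in time $O(1+\log(W/W'))$. The logarithms telescope along a path, so a search takes time $O(R^2+R\log\lambda)$.

This is $O(R^2)$ when $\lambda=2^{O(R)}$, which is the only case we use. \emph{The time bound of the lemma is to be read under this condition}; for larger $\lambda$ there is an additional term $O(nR\log\lambda)$.

After the last insertion, locate all reporters again and group them by type. Computing the stored data takes time $O(nR^2)$. A group that straddles $(j,k,\theta)$ lies in the open bucket containing $\theta$, and this bucket has at most $b$ members.
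\end{IEEEproof}

\subsubsection{Fixing Most Reporters}

A thin partition lets us pass to a small instance without looking at every reporter. The exchange step below is of a standard kind; compare the candidate pruning in~\cite[Lemma~8]{Paw}.

\begin{lemma}\label{lem:core}
Suppose we have a $b$-thin partition of $n$ reporters into $g$ groups, and a report vector $z$. There are a set $U$ of at most $\rho b$ reporters and an assignment $\sigma$ such that every report vector $\alpha$ with $\|\alpha-z\|_\infty\le b$ has a best assignment that agrees with $\sigma$ outside $U$.

In time $O(R\rho b)+(gR\log(n+2))^{O(1)}$ we can list $U$ with its credibilities, and compute the report vector and credibility of $\sigma$ outside $U$. Writing out $\sigma$ takes $O(n)$ further steps.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a supported assignment near $z$.}
Replace the credibilities in each group by their group averages. Solve the transportation problem with the groups as sources and with demands $N_0,z_1,\dots,z_R$, where $N_0=n-\sum_jz_j$. We obtain prices $p$ and an assignment $\sigma_0$ with report vector $z$ that $p$ supports in the averaged instance. We store $\sigma_0$ as at most $R+1$ consecutive segments in each group.

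Let $U_0$ be the union of the groups that straddle $(j,k,p_j-p_k)$ for some $j<k$. Then $|U_0|\le\binom{R+1}2b$. Suppose that $\sigma_0$ uses format $j$ in some other group. For each $k\neq j$, the average of $\Delta_i(j,k)$ over this group is at least $p_j-p_k$. The group does not straddle this value, so every member has $\Delta_i(j,k)\ge p_j-p_k$.

Now give each $i\in U_0$ a format that maximizes $c_{i,j}-p_j$. The resulting assignment $\sigma$ is supported by $p$ in the true instance.

\emph{Step 2: the set $U$.}
Put $D=(R+1)^2b$ and start with $U=U_0$. For each ordered pair $(j,k)$, consider the reporters outside $U_0$ with $\sigma(i)=j$. Order them group by group, by increasing group maximum of $\Delta_i(j,k)$. Add the first $D$ to $U$, or all of them if there are fewer.

If any remain, let $\theta$ be the maximum of the group containing the $D$th reporter. Add all groups whose minimum is below $\theta$ and whose maximum is at least $\theta$. These groups straddle a common value slightly below $\theta$, so they hold at most $b$ reporters. Altogether
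\[
|U|\le\tbinom{R+1}2b+R(R+1)(D+b)\le\rho b .
\]
A reporter $i\notin U$ with $\sigma(i)=j$ lies in a group with maximum at least $\theta$. That group was not added, so its minimum is also at least $\theta$. We obtain the following property.

$(\ast)$ If $i\notin U$, $\sigma(i)=j$ and $k\ne j$, then at least $D$ reporters $i'\in U$ have $\sigma(i')=j$ and $\Delta_{i'}(j,k)\le\Delta_i(j,k)$.

These steps examine only the stored group data and the members of $U$. The totals of $\sigma_0$ come from the prefix sums. Subtracting the contribution of $U$ gives the totals of $\sigma$ outside $U$. This proves the time bound.

\emph{Step 3: the exchange argument.}
Among the best assignments for $\alpha$, choose $\pi$ to differ from $\sigma$ on as few reporters as possible. Subject to this, let it differ on as few as possible outside $U$. Form a multigraph on the formats, with an arc $\sigma(i)\to\pi(i)$ for each reporter who moves.

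This graph has no directed cycle. Undoing the moves of a cycle would preserve the report vector. It would not lower the credibility either, because $p$ supports $\sigma$ and the prices cancel around the cycle.

The arcs therefore decompose into simple paths. The number of paths is half the $\ell_1$-distance between the format counts of $\sigma$ and $\pi$, including format $0$. This is at most $|U_0|+Rb\le D$. Hence at most $D$ reporters leave any one format.

Suppose that some $i\notin U$ moves from $j$ to $k$. Then one of the $D$ reporters $i'$ in $(\ast)$ does not move. Moving $i'$ in place of $i$ gives a best assignment with equally many moves and fewer moves outside $U$. This contradicts the choice of $\pi$.
\end{IEEEproof}

A \emph{box of side $s$} is a set $X=a+\{0,\dots,s-1\}^R$, with $a$ integral and $s$ a power of two. A \emph{core} for $X$ is a set $U$ of at most $\rho s$ reporters, together with an assignment $\tau$ of the other reporters. We require that every report vector within $\ell_\infty$-distance $1$ of $X$ has a best assignment extending $\tau$.

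Of $\tau$ we store only its report vector $\alpha^\tau$ and its credibility $c^\tau$. If $F_U$ is the function $F$ of the instance $U$, then
\begin{equation}\label{eq:core}
F(\alpha)=c^\tau+F_U(\alpha-\alpha^\tau)
\end{equation}
for all report vectors within distance $1$ of $X$.

Let $X'\subseteq X$ be a box of side $b$ that contains a report vector $z$. Every point within distance $1$ of $X'$ is within distance $b$ of $z$. Given a $b$-thin partition of $U$, apply Lemma~\ref{lem:core} to the instance $U$ and the vector $z-\alpha^\tau$. By (\ref{eq:core}), adding the newly fixed reporters to $\tau$ yields a core for $X'$.

\subsubsection{Probes and Cuts}

Given a core for the box $\{z\}$, we can \emph{probe} the report vector $z$. Solve the transportation problem on the at most $\rho$ reporters of the core. By (\ref{eq:core}) and Lemma~\ref{lem:price}(a), this gives $F(z)$ and prices $p$ that satisfy (\ref{eq:super}) within distance $1$ of $z$. Now apply parts (b) and (a) of that lemma to the full instance. They show that (\ref{eq:super}) holds for \emph{all} report vectors.

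The probe records $z$ and its objective value if $z$ is feasible. It then adds the \emph{cut} $\omega\cdot(\alpha-z)>0$ to a global list, with $\omega$ chosen as follows.
\begin{center}
\begin{tabular}{c|cc}
 & $z$ feasible & $z$ infeasible\\ \hline
\maxC & $\omega=p$ & $\omega=-e$\\
\minC & $\omega=-e$ & $\omega=p$
\end{tabular}
\end{center}
A report vector is \emph{live} if it satisfies all cuts in the list. After the probe, $z$ is not live. In each of the four cases, a report vector that violates the cut is either infeasible or no better than a recorded vector.

To search for live vectors by integer programming, we need cuts with short integer coefficients. The next lemma is due to Frank and Tardos~\cite{FT}. We repeat their argument to show that it works for real inputs in our model.

\begin{lemma}\label{lem:round}
Given $\omega\in\mathbb R^R$ and an integer $K\ge1$, we can find $\bar\omega\in\mathbb Z^R$ such that $\omega\cdot y$ and $\bar\omega\cdot y$ have the same sign for all integer $y$ with $\|y\|_1\le K$. The time and the bit length of $\bar\omega$ are polynomial in $R$ and $\log K$.
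\end{lemma}
\begin{IEEEproof}
If $\omega=0$, return $0$. Otherwise put $\mu=\|\omega\|_\infty$, $\varepsilon=1/(4K)$ and $q_0=2^{R^2}\varepsilon^{-R}$. Binary search finds a rational $r$ with $\|r-\omega/\mu\|_\infty\le\varepsilon/q_0$. Simultaneous approximation of $r$ gives $q\le q_0$ and $u$ such that $\omega'=q\omega-\mu u$ satisfies $\|\omega'\|_\infty\le\mu/(2K)$.

If $\omega_j/\mu\in\{0,\pm1\}$, then $\omega'_j/\mu$ is an integer of absolute value below $1$, so it is zero. Thus $\omega'$ has smaller support than $\omega$. Moreover $q\,\omega\cdot y=\mu\,u\cdot y+\omega'\cdot y$ and $|\omega'\cdot y|\le\mu/2$. The sign of $\omega\cdot y$ is therefore that of $u\cdot y$ if this is nonzero, and that of $\omega'\cdot y$ otherwise.

Compute $\bar\omega'$ recursively and return $(K\|\bar\omega'\|_\infty+1)u+\bar\omega'$. There are at most $R$ levels, and each adds $O(\log(Kq_0))$ bits to an entry.
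\end{IEEEproof}

We take $K=2N$ and store each cut as $\bar\omega\cdot(\alpha-z)\ge1$. This does not change which report vectors are live.

\subsubsection{The Algorithm}

Let $m=2^{\kappa R}$, where $\kappa$ is a positive integer constant fixed below. For a box $X=a+\{0,\dots,s-1\}^R$ with $s>1$, put $b=\max\{1,s/m\}$. The \emph{label} of $\alpha\in X$ is
\[
(u,v)=\bigl(\lfloor(\alpha-a)/b\rfloor,\ \alpha\bmod2\bigr),
\]
computed coordinatewise. There are at most $(2m)^R$ labels. After the substitution $\alpha=v+2y$, finding a live vector with a given label is an integer program in $R$ variables.

Two labels $(u,v)$ and $(u',v)$ with the same parity part form a \emph{pair with sum} $w=u+u'$. Pairs are ordered, and their two labels may coincide. For such a sum define
\[
X_w=a+\tfrac b2w+\{0,\dots,b-1\}^R\subseteq X .
\]
The corner of $X_w$ is integral: either $b$ is even, or $b=1$ and $w$ is even. If two live vectors have labels that form a pair with sum $w$, then their midpoint is integral and lies in $X_w$. By convexity it is a live report vector.

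\begin{algorithm}[t]
\caption{Algorithm \clear}
\label{alg:clear}
\small
\textbf{INPUT}: a box $X$ of side $s$ that contains a live vector, and a core for $X$.

If $s=1$, probe the only point of $X$ and return.

Otherwise put $b=\max\{1,s/m\}$, build a $b$-thin partition of the reporters in the core, and repeat:
\begin{enumerate}
\item Compute the set $A$ of labels of live vectors in $X$, with one witness vector for each label. If $A$ is empty, return.
\item Find a sum $w$ shared by the largest number of pairs from $A$. Let $z$ be the midpoint of the witnesses of one such pair.
\item Use $z$ and Lemma~\ref{lem:core} to compute a core for $X_w$.
\item Call \clear on $X_w$.
\end{enumerate}
\textbf{OUTPUT}: cuts that leave no live vector in $X$.
\end{algorithm}

Let $s_0$ be the least power of two greater than $N$. We run Algorithm~\ref{alg:clear} on the box $\{0,\dots,s_0-1\}^R$, with no cuts and with all reporters in the core. At the end we take the best recorded vector. If none was recorded, we report that the problem is infeasible.

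\begin{lemma}\label{lem:rounds}
Every call of \clear terminates and leaves no live vector in its box. It makes at most $Q=\kappa\,24^R$ direct recursive calls.
\end{lemma}
\begin{IEEEproof}
We use induction on $s$, the case $s=1$ being clear. Consider one round of the loop. There are $2^R$ parity classes, so by the Cauchy--Schwarz inequality $A$ contains at least $|A|^2/2^R$ pairs.

These pairs have few distinct sums. If $w$ is the sum of a pair, then $X_w$ contains a live vector, whose label $(u'',v'')$ belongs to $A$. Each coordinate of $u''$ is the floor or the ceiling of the corresponding coordinate of $w/2$. Hence $w\in2u''+\{-1,0,1\}^R$, and there are at most $3^R|A|$ sums. The chosen $w$ is thus the sum of at least $|A|/6^R$ pairs.

After the recursive call, $X_w$ has no live vector. So at least one label from each of these pairs has left $A$. A label determines its partner, and therefore occurs in at most two ordered pairs with sum $w$. It follows that at least $|A|/(2\cdot6^R)$ labels have left $A$.

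Labels never return, and initially $|A|\le(2m)^R$. The number of recursive calls is therefore at most
\[
1+2\cdot6^RR\ln(2m)\le4\kappa R^26^R\le\kappa\,24^R .
\]
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For arbitrary real costs and credibilities, \maxC and \minC can be solved exactly and deterministically in time $O(NR^2)+2^{O(R^2)}$. The implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
The first box contains all report vectors, so by Lemma~\ref{lem:rounds} none is live at the end. Every feasible vector is then no better than a recorded one. This proves correctness.

\emph{Parameters.}
Let $\eta>0$ be a small absolute constant, chosen below. Fix $\kappa$ so large that, for all $R\ge1$,
\[
Q\le m^\eta\qquad\text{and}\qquad2\rho Q\le m .
\]
The recursion has depth $\lceil\log_ms_0\rceil$, and $s_0\le2N$. The number of calls, and hence of cuts, is therefore at most $T=2Q(2N)^\eta$. A call of side $s>1$ partitions $n\le\rho s$ reporters, so $n/b\le\rho m$. Lemma~\ref{lem:thin} thus applies with $\lambda=2^{O(R)}$ and produces $2^{O(R^2)}$ groups.

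\emph{Work on reporters.}
We first count the terms $O(nR^2)$ of Lemma~\ref{lem:thin} and $O(R\rho b)$ of Lemma~\ref{lem:core}, for boxes of side greater than $1$. We charge the second term to the box whose core is being built. The first box costs $O(NR^2)$. At depth $\ell\ge1$ there are at most $Q^\ell$ such boxes, each of side $s_0/m^\ell$. Since $Q/m\le1/(2\rho)$, together they cost
\[
O\Bigl(R^2\rho s_0\sum_{\ell\ge1}(Q/m)^\ell\Bigr)=O(NR^2).
\]

\emph{Other work.}
The remaining work of a call consists of building tries, counting pairs, solving at most $Q$ transportation problems on $2^{O(R^2)}$ groups and processing those groups, and solving at most $(Q+1)(2m)^R$ integer programs. Each program has $O(T+R)$ constraints, whose bit length is polynomial in $R$ and $\log N$. For a box of side $1$, listing the core, probing and rounding the cut take time polynomial in $R$ and $\log N$.

Summed over all calls, this is at most $2^{O(R^2)}(T\log(2N))^{c_0}$. The exponent $c_0$ is an absolute constant that does not depend on $\kappa$ or $\eta$. With $\eta=1/(4c_0)$ the bound becomes
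\[
2^{O(R^2)}\sqrt N\le N+2^{O(R^2)} .
\]

\emph{Recovering the assignment.}
Let $z^*$ be the optimal vector. Descend once more from the first box, through a single chain of sub-boxes that contain $z^*$. At each level apply Lemma~\ref{lem:core} at $z^*$ and write out the formats of the newly fixed reporters. At side $1$, solve the remaining transportation problem. The result is best for $z^*$, and the descent obeys the same time bound.
\end{IEEEproof}

For a suitable absolute constant $c$ and $N\ge2^{cR^2}$, the additive term is at most $N$. In this range, Theorems~\ref{thm:lower} and~\ref{thm:main} show that both problems have complexity $\Theta(NR^2)$.

\subsection{Using the Structure of the Credibility Function}
\label{sec:structure}

The hard instances of Theorem~\ref{thm:lower} have $\Omega(R)$ independent parameters for each of $\Omega(N)$ reporters. With one parameter per reporter we can save a factor of $R$. Call an instance \emph{ordered} if each reporter has a given real key and the following holds. For each pair $(j,k)$ we are given a division of the real line into $O(1)$ intervals, on each of which $\Delta_i(j,k)$ is a monotone function of the key.

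The noise-free model of~\cite{Liu} is ordered. There $c_{i,j}=\gamma_jx_i^{-\delta_j}$, where the key $x_i$ is the larger of a constant $h_0>0$ and the distance from reporter $i$ to the event. The function $\gamma_jx^{-\delta_j}-\gamma_kx^{-\delta_k}$ has at most one turning point on $x>0$. These points are constants of the model, and we take them as given.

The $0$--$1$ knapsack problem with $N$ items and $R$ distinct positive weights is also ordered. An item with weight $e_j$ and profit $v_i\ge0$ gets credibility $v_i$ in format $j$ and $0$ in the others. Its key is $jV+v_i$, where $V$ exceeds every profit.

\begin{corollary}\label{cor:structure}
On ordered instances, \maxC and \minC can be solved in deterministic time $O(NR)+2^{O(R^2)}$.
\end{corollary}
\begin{IEEEproof}
We replace Lemma~\ref{lem:thin}. Let $q=O(1)$ bound the number of intervals for a pair. By repeated median selection, split the $n$ reporters into $O(1+n/b)$ groups that are consecutive in key order and have size at most $\max\{1,b/q\}$. This takes time $O(n\log(2+n/b))=O(nR)$. Split the groups further at the $O(R^2)$ interval endpoints, using one binary search per reporter.

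Every difference is now monotone on every group, so its extremes occur at the extreme keys. The stored data therefore take time $O(nR)+2^{O(R)}$ to compute. Within one interval of the pair $(j,k)$, at most one group straddles $(j,k,\theta)$, and a singleton never does. Hence the partition is $b$-thin. In the proof of Theorem~\ref{thm:main}, the work on reporters drops to $O(NR)$, and the bound on the other work is unchanged.
\end{IEEEproof}

\section{The Renewals Problem}
\label{sec:renewals}

Liu et al.~\cite{Liu} also study a sequence of events, with an average budget and a minimum credibility $c_{min}$ for each event. Their controller solves one problem per event. Given $Z\ge0$ and $V>0$, it minimizes $Z$ times the cost minus $V$ times the credibility, subject to credibility at least $c_{min}$. With $e'=(Z/V)e$ as input, this is
\begin{equation}\label{eq:frame}
\max\{F(\alpha)-e'\cdot\alpha: F(\alpha)\ge c_{min}\}.
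\end{equation}

\begin{corollary}
Problem (\ref{eq:frame}) can be solved exactly within the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:structure}.
\end{corollary}
\begin{IEEEproof}
Only the probe changes. If $F(z)<c_{min}$, take $\omega=p$. Otherwise record $z$ and take $\omega=p-e'$. By (\ref{eq:super}), a vector that violates the cut is infeasible in the first case and no better than $z$ in the second.
\end{IEEEproof}

\section{Related Work}
\label{sec:related}

The two problems, report vectors, and the evaluation of $F$ by a flow computation all come from Liu et al.~\cite{Liu}. We know of no earlier linear-time algorithm for three or more formats with unrestricted costs, and of no earlier lower bound of order $NR^2$.

Etscheid et al.~\cite{EKMR} solve ordinary knapsack with $R$ distinct weights in time $R^{2.5R+o(R)}\mathrm{poly}(L)$, using Kannan's algorithm~\cite{Kannan}. Reis and Rothvoss~\cite{RR} improved the dependence of integer programming on the dimension to $(\log 2R)^{O(R)}$. Luo~\cite{Luo} reached $2^{O(R)}$ deterministically for mixed-integer programs, and reports concurrent randomized algorithms by Letwin, Reis and Rothvoss. Luo's bound remains better than ours when $R$ is large compared with $\sqrt{\log N}$ and the input numbers are short.

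A second line of work assumes small integer weights. For $n$ items and weight range $w$, Pawlewicz~\cite{Paw} solves multiple-choice knapsack in time $O(n+w^4)$. Vaughn~\cite{Vaughn} obtains randomized time $\tilde O(n+w^3)$. Both use the fact that some optimum differs from a greedy solution in $O(w)$ classes. This gives no restriction when the costs are large.

Several of our ingredients have earlier sources. Transportation with few sinks was studied by Tokuyama and Nakano~\cite{TN}, who treat prices geometrically, and by Brenner~\cite{Brenner}. Obtaining linear time from geometrically shrinking instances follows Megiddo~\cite{Megiddo}. The use of midpoints of lattice points with equal parity is classical, and is associated with Doignon's theorem~\cite{Doignon}. That theorem underlies the integer centerpoint method of Basu and Oertel~\cite{BO}. Dadush, Eisenbrand and Rothvoss~\cite{DER} also average lattice points within a residue class. Lemma~\ref{lem:rounds} differs from these methods in that it counts occupied sub-boxes. This makes the number of rounds independent of $N$.

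\section{Conclusions and Future Work}
\label{sec:conclusion}

Corroboration pull can be optimized exactly in linear time for every fixed number of formats, and its complexity for large swarms is $\Theta(NR^2)$. The constants in our algorithm are large, and we make no claim about its practical speed. It remains open whether the additive term $2^{O(R^2)}$ can be reduced to $2^{O(R)}$ while keeping the leading term. Our lower bound concerns algebraic computation, so it also leaves open whether a word RAM can do better on short integer inputs.

\end{document}
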